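# The feasibility threshold of Gaussian bilinear matrix inequalities with few complicating variables, and an algorithm that attains it

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Bilinear Matrix Inequality (BMI) $\sum_{i\le n}\sum_{j\le m}x_iy_jH_{ij}\succ0$ with independent standard Gaussian symmetric $p\times p$ coefficients, when $m\to\infty$ and $m=o(p^2)$. We show that solutions appear at $n=p(p+1)/4-(E_*+o(1))\,p\sqrt m$, where $E_*\simeq0.78$ is an explicit integral. For each fixed $\varepsilon>0$, a randomized algorithm finds a solution with high probability once $n$ exceeds this value by $\varepsilon p\sqrt m$. It selects $y$ in a bounded number of passes over the data and then solves a single linear matrix inequality, using polynomially many real arithmetic operations and spectral decompositions. We also compute the feasibility threshold and the guarantee of the algorithm for Gaussian bilinear systems over any sequence of self-dual cones with a limiting projection kernel, in the corresponding range of $m$. The two coincide for the positive semi-definite cone and the nonnegative orthant, and differ for the second-order cone.

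*Keywords:* Bilinear matrix inequalities; Linear programming over cones; Average-case complexity; Phase transitions; Spherical spin glasses

## 1. Introduction

Many synthesis problems of robust control lead to the Bilinear Matrix Inequality (BMI). Its data are symmetric $p\times p$ matrices $H_{ij}$, and one looks for $x\in\mathbb R^n$ and $y\in\mathbb R^m$ such that

$$\sum_{i=1}^n\sum_{j=1}^m x_iy_jH_{ij}\succ0.\tag{1}$$

For fixed $y$ this is a Linear Matrix Inequality (LMI), so the $y_j$ are called the complicating variables. The problem is NP-hard [23]. Global methods rely on branch and bound [10], and the guarantees for penalized convex relaxations require a starting point near the feasible set [13].

Mesbahi and Papavassilopoulos [14] eliminated $x$ by a theorem of the alternative and recast (1) as a problem over cones. They asked which BMIs can be solved efficiently, and whether the BMI is "almost" a linear program over a cone. We take up these questions for random data. Let the $H_{ij}$ be independent, with independent centered normal entries of variance $1$ on the diagonal and $1/2$ above it. Three issues arise:

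1. For which $n$, $m$ and $p$ does a solution exist?
2. Can a solution be found efficiently throughout that range?
3. Which property of the positive semi-definite cone determines the answers?

We treat the case in which $m\to\infty$ and $m=o(p^2)$. It includes the normalization $m=p$ used in [14]. Our main result, Theorem 13, places the transition from infeasibility to feasibility at

$$n=\frac{p(p+1)}4-(E_*+o(1))\,p\sqrt m,\tag{2}$$

where

$$E_*=\frac12\int_0^1\sqrt{\frac{(\kappa(s)-s\kappa'(s))(\kappa(s)+3s\kappa'(s))}{s\,\kappa(s)}}\,ds,\tag{3}$$

$$\kappa(s)=\frac s2+\frac{32}{\pi^2}\sum_{j\ge0}\frac{s^{2j}}{(2j-1)^2(2j+3)^2}.\tag{4}$$

Numerical quadrature gives $E_*\simeq0.78$. Thus $m$ complicating variables replace about $0.78\,p\sqrt m$ linear ones, which is far more than $m$.

The theorem also shows that this whole gain, up to an arbitrarily small fraction, is available to an efficient algorithm. Near the threshold the usable vectors $y$ occupy an exponentially small part of the sphere. Nevertheless, with high probability one of them is found in a bounded number of passes over the data, after which a single LMI remains. For $m\ge p$ the number of arithmetic operations is within a logarithmic factor of the size of the data.

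The explanation lies in the geometry of the cone. We attach to each self-dual cone a kernel $\kappa$, which measures the correlation of projections onto the cone, and derive from it a function $\xi$. The margin of the LMI, as a function of $y$, has to leading order the same extreme values as a Gaussian field with covariance $\xi$. This gives the threshold. The algorithm reaches the threshold when $(\xi'')^{-1/2}$ is concave. We prove this concavity for the positive semi-definite cone and show that it fails for the second-order cone.

The closest earlier work concerns convex problems. For $m=1$, conic integral geometry places the transition at $p(p+1)/4$, with a window of width $O(p)$ [1,2]. See [15] for a recent threshold with structured semi-definite constraints. Gordon's inequality [11], applied to the set of matrices $xy^T$, then confines the constant in (2) to $[0,1]$. We know of no earlier determination of this constant, and of no earlier algorithm proved to reach it.

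Among nonconvex random problems, polynomial equations on the sphere [17], projections of Gaussian point clouds [18] and perceptron models [7,9] have been studied. For the negative perceptron, the algorithm of [9] is conditional on a property of a variational problem. The corresponding property in our setting is proved in Proposition 11.

Several of our tools are borrowed.

- The analysis of the iteration in Section 3.2 follows the conditioning method of Bolthausen [5]; see also [4].
- The use of a Gaussian comparison after such an iteration follows Celentano [6].
- The comparison with a Gaussian field is that of Nourdin, Peccati and Viens [19], combined with an increment bound of Schechtman [20].
- The construction of $y$ by orthogonal increments, and the role of concavity, come from the spin glass algorithms of Subag [21] and Montanari [16].

Section 2 formulates the problem over cones and lists the results that we quote. Section 3 derives the threshold and the algorithm for self-dual cones, and then specializes to (1). Section 4 describes what remains open.

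## 2. Preliminaries

### 2.1. The Cone-BMI and the kernel of a cone

Let $\mathcal K\subseteq\mathbb R^N$ be a closed convex cone that equals its dual. Given $N\times n$ matrices $H_1,\dots,H_m$, put $H^y=\sum_jy_jH_j$. The *Cone-BMI* asks for $x$ and $y$ such that

$$H^yx\in\operatorname{int}\mathcal K.\tag{5}$$

Problem (1) is the case of the positive semi-definite cone, with $N=p(p+1)/2$ and the trace inner product. The $i$th column of $H_j$ is then $H_{ij}$, written in an orthonormal basis.

Call an $N\times n$ matrix $G$ *feasible* if $Gx\in\operatorname{int}\mathcal K$ for some $x$. By Gordan's alternative (cf. [14, Proposition 2]),

$$G\text{ is infeasible}\iff G^TZ=0\ \text{ for some }\ 0\ne Z\in\mathcal K.\tag{6}$$

Let $h_+$ be the projection of $h$ onto $\mathcal K$, and put $h_-=(-h)_+$. Then $h=h_+-h_-$, $\langle h_+,h_-\rangle=0$, and $|h_-|=\operatorname{dist}(h,\mathcal K)$.

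A random vector or matrix is *standard* if its entries are independent standard normal variables. A pair $(G,\tilde G)$ is *$t$-correlated* if it is distributed as $(G^1,\ tG^1+\sqrt{1-t^2}\,G^2)$, with $G^1,G^2$ independent and standard. For standard $h$, symmetry gives $\mathbb E|h_+|^2=d$, where $d=N/2$. The *kernel* of $\mathcal K$ is

$$\kappa_{\mathcal K}(s)=d^{-1}\,\mathbb E\langle h_+,\tilde h_+\rangle,\qquad(h,\tilde h)\ s\text{-correlated},\quad|s|\le1.\tag{7}$$

We consider a sequence of problems (5) with independent standard $H_j$. Our standing assumption is that, for a function $\kappa$ and a real number $\sigma$,

$$\kappa_{\mathcal K}\to\kappa\ \text{pointwise},\qquad m\to\infty,\qquad m=o(N),\qquad n=d-(2\sigma+o(1))\sqrt{dm}.\tag{8}$$

### 2.2. Results from the literature

We use Gaussian concentration, the Sudakov–Fernique inequality and the usual bounds on singular values [25]. In particular, if $G$ is a standard $N\times n$ matrix and $n/d\to1$, then the singular values of $G/\sqrt d$ lie in $[0.4,2.5]$ with probability at least $1-e^{-cN}$. We also need four further facts.

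**(R1) Conditioning** [5]. Let $G$ be standard. Reveal successively products $Gu_j$ and $G^Tz_i$, where each query vector depends only on earlier answers and independent randomness. Let $\mathcal U$ and $\mathcal Z$ be the spans of the $u_j$ and of the $z_i$. Given all this information, the compression of $G$ to a map $\mathcal U^\perp\to\mathcal Z^\perp$ is standard. This follows from rotation invariance, by induction.

**(R2) Gordon's inequality** [11], [22, Theorem 3]. Let $S,T$ be compact, $P$ a matrix, $\psi$ continuous, and $G,g,h$ independent and standard. For every real $c$,

$$\mathbb P\Big\{\min_{w\in S}\max_{Y\in T}\big[\langle PY,Gw\rangle+\psi(Y)\big]<c\Big\}\le2\,\mathbb P\Big\{\min_{w\in S}\max_{Y\in T}\big[|w|\langle PY,h\rangle+|PY|\langle g,w\rangle+\psi(Y)\big]\le c\Big\}.$$

The usual statement has $P=I$. The general one follows by approximating $T$ with finite sets and maximizing $\psi$ over the fibres of $P$.

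**(R3) The approximate kinematic formula** [2, Theorem I and Proposition 2.4]. For a closed convex cone $C\subseteq\mathbb R^N$, let $\delta(C)$ be the mean squared norm of the projection of a standard vector onto $C$. Let $0<\eta<1$ and $a=\sqrt{8\log(4/\eta)}$. A uniformly random subspace of codimension $n$ meets $C\setminus\{0\}$ with probability at most $\eta$ if $\delta(C)\le n-a\sqrt N$, and at least $1-\eta$ if $\delta(C)\ge n+a\sqrt N$.

**(R4) The ground state formula** [8, Theorem 1], [12, (1.2.3)]. Let $\xi(t)=\sum_{k\ge2}\gamma_kt^k$ be nonzero, with $\gamma_k\ge0$, and convergent for some $t>1$. Let $X$ be the centered Gaussian field on the unit sphere of $\mathbb R^m$ with covariance $\xi(\langle y,\tilde y\rangle)$. Then $m^{-1/2}\,\mathbb E\max X$ converges to

$$\mathcal P(\xi)=\inf_\phi\ \frac12\int_0^1\Big(\xi''\phi+\frac1\phi\Big)dt.\tag{9}$$

Here $\phi$ ranges over the continuous, nonnegative, nonincreasing, concave functions on $[0,1]$, and the infimum is attained.

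### 2.3. Notation

| Symbol | Meaning |
|---|---|
| $A\bullet B$ | $\operatorname{Trace}AB^T$ |
| $\lvert A\rvert$, $\lVert A\rVert$ | Euclidean (Frobenius) norm and operator norm |
| $P_{\mathcal U}$, $P_{\mathcal U}^\perp$ | Orthogonal projections onto $\mathcal U$ and $\mathcal U^\perp$ |
| w.h.p. | With probability tending to one |
| w.o.p. | With probability at least $1-e^{-cN}$ for large $N$; $c>0$ may depend on fixed parameters, and the bound is uniform in the correlation $t$ |
| $U\approx V$ | For every fixed $\varepsilon>0$, $\lvert U-V\rvert\le\varepsilon$ w.o.p. |

## 3. The threshold and the solution of the Gaussian BMI

We first show that a Gaussian LMI near its transition has an essentially unique approximate primal-dual solution, and compute how this solution changes with the data. The threshold and the algorithm both follow from this information.

### 3.1. Some initial steps

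**Lemma 1.** *Every kernel, and every pointwise limit of kernels, has the form $\kappa(s)=\sum_{k\ge0}c_ks^k$, where*

$$c_k\ge0,\qquad\sum c_k=1,\qquad\sum kc_k\le1,\qquad c_1=\tfrac12,\qquad c_3=c_5=\dots=0.\tag{10}$$

*Consequently $\kappa$ is 1-Lipschitz, $c_0\ge1/4$, and*

$$\kappa(s)-s\ge(1-s)^2/4\qquad(|s|\le1).\tag{11}$$

**Proof.** The Hermite expansion of $h_+$ gives a series with nonnegative coefficients of sum one. The odd part of $h_+$ is $h/2$, which determines the odd coefficients. The Jacobian $J$ of the projection is almost everywhere symmetric, with eigenvalues in $[0,1]$. Hence

$$d\sum kc_k=\mathbb E|J|^2\le\mathbb E\operatorname{Trace}J=\mathbb E\langle h,h_+\rangle=d.$$

The bound on $\sum kc_k$ makes the coefficient sequences tight, so (10) passes to limits. For even $k$ we have $1-s^k\le\frac k2(1-s^2)$. Therefore

$$\kappa(s)=\frac{1+s}2-\sum_{k\ge2}c_k(1-s^k)\ge\frac{(1+s)^2}4,$$

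which gives the remaining claims. $\square$

The convergence of kernels in (8) is thus uniform, and it always holds along a subsequence. We extend $\kappa$ continuously by constants outside $[-1,1]$.

Define a unit vector $e\in\mathcal K$ and a number $\tau>0$ by $\mathbb Eh_+=\tau\sqrt d\,e$. Then $\tau^2=\kappa_{\mathcal K}(0)\in[1/4,1]$. For the positive semi-definite cone, $e=I/\sqrt p$. If $Z\in\mathcal K$, then $\langle h_+,Z\rangle\ge\max\{\langle h,Z\rangle,0\}$. Taking expectations gives

$$\langle e,Z\rangle\ge|Z|/\sqrt{\pi N}\qquad(Z\in\mathcal K).\tag{12}$$

**Lemma 2.** *For $|t|\le1$, the equation $q=\kappa(t^2q)$ has a unique solution $q(t)\in[0,1]$. The iterates of $r\mapsto\kappa(t^2r)$ converge to it, uniformly in $t$ and in the starting point $r\in[0,1]$. Moreover $q(\pm1)=1$, and $q$ is a power series in $t^2$ with nonnegative coefficients.*

**Proof.** For $|t|<1$ the map is a contraction of $[0,1]$. For $|t|=1$ use (11). The iterates from $0$ increase to $q(t)$, those from $1$ decrease to it, and all others lie between. Dini's theorem, applied to the difference of the two extreme iterates, gives uniformity. The iterates from $0$ are power series in $t^2$ whose coefficients are nonnegative and do not decrease from one step to the next. Monotone convergence gives the last claim. $\square$

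Now define

$$\xi(t)=\int_0^tu\,q(u)^2\,du.\tag{13}$$

This is an even power series with nonnegative coefficients, with $\xi'(1)=1$ and $\xi''\ge c_0^2\ge1/16$ on $[0,1)$. The two constants of interest are

$$E_{\rm sat}=\mathcal P(\xi),\qquad E_{\rm alg}=\int_0^1\sqrt{\xi''(t)}\,dt,\tag{14}$$

with $\mathcal P$ defined by (9). The arithmetic-geometric mean inequality and the choice $\phi\equiv1$ give $1/4\le E_{\rm alg}\le E_{\rm sat}\le1$.

### 3.2. A primal-dual iteration

In this subsection we use only that $N\to\infty$, $\kappa_{\mathcal K}\to\kappa$ and $n/d\to1$. Given an $N\times n$ matrix $G$, put $A=G/\sqrt d$, $x_0=0$, $Z_1=e$, and

$$x_k=x_{k-1}+A^TZ_k,\qquad Z_{k+1}=(Z_k-Ax_k)_+\qquad(k\ge1).\tag{15}$$

Tildes mark the corresponding objects for $\tilde G$.

**Lemma 3.** *There are positive numbers $\varepsilon_k\to0$, depending only on $\kappa$, with the following property. If $(G,\tilde G)$ is $t$-correlated and $k\ge2$ is fixed, then*

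$$|x_k|\approx|Z_k|\approx1,\qquad\langle e,Z_k\rangle\approx\langle e,Ax_k\rangle\approx\tau,\tag{16}$$

*and w.o.p.*

$$|A^TZ_k|\le\varepsilon_k,\qquad\operatorname{dist}(Ax_k,\mathcal K)\le\varepsilon_k,\qquad\big|\langle Z_k,\tilde Z_k\rangle\langle x_k,\tilde x_k\rangle-\xi'(t)\big|\le\varepsilon_k.\tag{17}$$

**Proof.** Write $G=G^1$ and $\tilde G=tG^1+\sqrt{1-t^2}\,G^2$, and run the two iterations side by side.

Before a vector is multiplied by $A^T$ or $\tilde A^T$, add one vector $z_i$ to an orthonormal family so that its span $\mathcal Z$ contains that vector. Then reveal $(G^r)^Tz_i$ for $r=1,2$. Before a multiplication by $A$ or $\tilde A$, similarly enlarge an orthonormal family $u_j$ with span $\mathcal U$, and reveal $G^ru_j$.

Let $g_i^r$ be $(G^r)^Tz_i$ with its component in the current $\mathcal U$ replaced by that of a fresh standard vector. Let $h_j^r$ be $G^ru_j$ with its component in the current $\mathcal Z$ replaced in the same way. By (R1), all the $g_i^r$ and $h_j^r$ are independent and standard. Put

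$$\Gamma=d^{-1/2}\sum_ig_i^1z_i^T,\qquad\Lambda=d^{-1/2}\sum_jh_j^1u_j^T.$$

Each query removes one rank-one term from the unrevealed block. So at every stage

$$A=\Gamma^T+\Lambda+P_{\mathcal Z}^\perp AP_{\mathcal U}^\perp+\mathcal E,\qquad\|\mathcal E\|\approx0.\tag{18}$$

Indeed, $\sqrt d\,\mathcal E$ consists of the fresh components, which involve a bounded number of normal variables. The same holds for $\tilde A$, with $\tilde\Gamma,\tilde\Lambda$ formed from the combinations $tg_i^1+\sqrt{1-t^2}\,g_i^2$ and $th_j^1+\sqrt{1-t^2}\,h_j^2$. Later queries do not change $\Gamma Z$ for $Z\in\mathcal Z$, or $\Lambda x$ for $x\in\mathcal U$.

Uniformly over unit vectors $Z,\tilde Z\in\mathcal Z$ and $x,\tilde x\in\mathcal U$, we have

$$\langle\Gamma Z,\tilde\Gamma\tilde Z\rangle\approx t\langle Z,\tilde Z\rangle,\qquad\langle(\Lambda x)_-,(\tilde\Lambda\tilde x)_-\rangle\approx\kappa(t\langle x,\tilde x\rangle),\tag{19}$$

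$$\langle\Lambda\tilde x,(\Lambda x)_-\rangle\approx-\langle\tilde x,x\rangle,\qquad\langle e,(\Lambda x)_-\rangle\approx\tau.\tag{20}$$

To see this, first fix the coordinates of the vectors in the bases $z_i$ and $u_j$. Each left side is then a function of independent standard vectors, and its mean differs from the right side by $o(1)$. For (20) we use $\mathbb E\langle h,h_-\rangle=-d$. By polarization, each left side is a combination of squares of $O(N^{-1/2})$-Lipschitz functions with bounded means, so it concentrates. The coordinates range over spheres of bounded dimension, and the four operators have bounded norms w.o.p. A finite net therefore gives uniformity.

The same argument gives (19) with $t=1$ within either run. In particular, $\Gamma^T\Gamma Z\approx Z$, $\Lambda^T(\Lambda x)_-\approx-x$, and $|(\Lambda x)_-|\approx1$.

We claim that in both runs

$$x_k\approx\Gamma Z_k,\qquad Z_{k+1}\approx(\Lambda x_k)_-,\qquad|x_k|\approx|Z_k|\approx1.\tag{21}$$

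Initially $\mathcal U=\{0\}$, so $x_1\approx\Gamma e$. Suppose that $x_k\approx\Gamma Z_k$ and $|Z_k|\approx1$. Then $|x_k|\approx1$, and (18) gives $Ax_k\approx Z_k+\Lambda x_k$. Hence $Z_{k+1}\approx(\Lambda x_k)_-$ and $|Z_{k+1}|\approx1$. By (18) again,

$$A^TZ_{k+1}\approx\Gamma Z_{k+1}+\Lambda^T(\Lambda x_k)_-\approx\Gamma Z_{k+1}-x_k.$$

Thus $x_{k+1}\approx\Gamma Z_{k+1}$, which proves (21).

It follows from (19) that

$$\langle x_k,\tilde x_l\rangle\approx t\langle Z_k,\tilde Z_l\rangle,\qquad\langle Z_{k+1},\tilde Z_{l+1}\rangle\approx\kappa\big(t^2\langle Z_k,\tilde Z_l\rangle\big).$$

Taking $l=k$ and using Lemma 2 gives the third bound in (17), since $\xi'(t)=tq(t)^2$. Next, (20) gives $\langle e,Z_k\rangle\approx\tau$ for $k\ge2$. Also $\langle e,Ax_k\rangle=\langle x_1,x_k\rangle\approx\langle e,Z_k\rangle$, so (16) holds.

Finally take $t=1$ and $l=k+1$. The recursion starts from $\langle Z_1,Z_2\rangle\approx\tau$ and converges to $1$. Hence $|Z_{k+1}-Z_k|$ and $|x_k-x_{k-1}|$ are w.o.p. bounded by numbers tending to zero with $k$. The first two bounds in (17) follow, because $A^TZ_k=x_k-x_{k-1}$ and

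$$Ax_k+Z_{k+1}-Z_k=(Z_k-Ax_k)_-\in\mathcal K.\qquad\square$$

The iteration thus nearly solves both sides of the alternative (6). The next lemma shows that it finds every near-solution.

**Lemma 4.** *For every $\varepsilon>0$ there are $\eta>0$ and $k_0$ such that, for standard $G$ and fixed $k\ge k_0$, the following hold w.o.p.*

1. *Every unit $x$ with $\operatorname{dist}(Ax,\mathcal K)\le\eta$ satisfies $|x-x_k|\le\varepsilon$.*
2. *Every unit $Z\in\mathcal K$ with $|A^TZ|\le\eta$ satisfies $|Z-Z_k|\le\varepsilon$.*

**Proof.** (1) Run the preceding construction for $G$ until $x_k$ is known. Then make further queries $Gu_j$ until $\mathcal U$ contains the range of $\Gamma$. Write a unit vector as $x=v+w$, with $v\in\mathcal U$ and $w\perp\mathcal U$. Put $\rho=|w|$ and $z=\Gamma^Tv=\Gamma^Tx$. By (18), uniformly in $x$,

$$\operatorname{dist}(Ax,\mathcal K)\approx\max_{Y\in\mathcal K,\,|Y|\le1}\big[-\langle Y,\Lambda v+z\rangle-\langle P_{\mathcal Z}^\perp Y,Aw\rangle\big].$$

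Fix the coordinates of $v$, condition on what has been revealed, and minimize over $w$ of norm $\rho$. By (R1) and (R2), it suffices to bound from below

$$\max_{Y\in\mathcal K,\,|Y|\le1}\Big[-\langle Y,\Lambda v+z\rangle-\frac\rho{\sqrt d}\langle P_{\mathcal Z}^\perp Y,h_0\rangle-\frac{\rho\,|g_0|}{\sqrt d}\,|P_{\mathcal Z}^\perp Y|\Big],$$

where $g_0\in\mathbb R^n$ and $h_0\in\mathbb R^N$ are fresh standard vectors. Note that $|g_0|/\sqrt d\approx1$ and $|P_{\mathcal Z}h_0|/\sqrt d\approx0$.

Put $W=\Lambda v+\rho h_0/\sqrt d$. The estimates (19) remain valid with $h_0$ added to the $h_j$. Together with (21), they give $|W_-|\approx1$ and $\langle W_-,Z_k\rangle\approx\kappa(\langle x,x_{k-1}\rangle)$. Choose $Y=W_-/|W_-|$. Up to an error that is $\approx0$, the bracket equals

$$1-\langle P_{\mathcal Z}Y,z\rangle-\rho|P_{\mathcal Z}^\perp Y|\ \ge\ \tfrac12|P_{\mathcal Z}Y-z|^2+\tfrac12\big(|v|^2-|z|^2\big).$$

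Since $\|\Gamma\|\approx1$, the last term is nonnegative up to such an error. Moreover $Z_k\in\mathcal Z$, $|Z_k|\approx1$, and $\langle z,Z_k\rangle\approx\langle x,x_k\rangle$. We bound the first term by its component along $Z_k$, and pass to a finite net of pairs $(v,\rho)$. For each fixed $\eta>0$ we obtain, w.o.p. and for all unit $x$,

$$\operatorname{dist}(Ax,\mathcal K)\ge\tfrac12\big(\kappa(\langle x,x_{k-1}\rangle)-\langle x,x_k\rangle\big)^2-\eta.\tag{22}$$

Let $r=\langle x,x_k\rangle/|x_k|$. By (11), (16) and $|x_k-x_{k-1}|\le\varepsilon_k$, the quantity being squared is w.o.p. at least $(1-r)^2/4-2\varepsilon_k$. So $\operatorname{dist}(Ax,\mathcal K)\le\eta$ implies $(1-r)^2\le8(\sqrt\eta+\varepsilon_k)$. This proves (1).

(2) The singular values of $A$ lie in $[0.4,2.5]$ w.o.p. Part (1) therefore has the following consequence. For every $\varepsilon'>0$ there is $\eta'>0$ such that, w.o.p., any two unit vectors in the range of $A$ that are within $\eta'$ of $\mathcal K$ are within $\varepsilon'$ of each other.

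The subspace $\ker A^T$ is distributed as the range of a standard $N\times(N-n)$ matrix, and $(N-n)/d\to1$. So it has the same property. The vectors $Z$ and $Z_k$ belong to $\mathcal K$, and lie within $3\eta$ and $3\varepsilon_k$ of $\ker A^T$, respectively. Apply the property to their normalized projections onto $\ker A^T$, with $\varepsilon'=\varepsilon/2$, $\eta$ small and $k$ large. $\square$

### 3.3. The margin of an LMI

Define

$$\mathcal D=\{Z\in\mathcal K:\langle e,Z\rangle=\tau,\ |Z|\le2\},\qquad\Phi(G)=\max_{|x|=1}\ \min_{Z\in\mathcal D}\ \langle Z,Gx\rangle.\tag{23}$$

The margin $\Phi$ is positively homogeneous. It is 2-Lipschitz in the operator norm, and hence in the Frobenius norm. For a given $k$, write $\Psi(G)=Z_kx_k^T$.

**Proposition 5.** *For every $\varepsilon>0$ there are $k\ge2$ and $\eta>0$, depending only on $\varepsilon$ and $\kappa$, such that the following hold w.o.p. for a $t$-correlated pair $(G,\tilde G)$. Let $\mathcal B(G)=\{\bar G:\|\bar G-G\|<\eta\sqrt d\}$.*

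1. *$|\Psi(G)\bullet\Psi(\tilde G)-\xi'(t)|\le\varepsilon$.*
2. *A matrix $\bar G\in\mathcal B(G)$ is feasible if and only if $\Phi(\bar G)>0$.*
3. *$|\nabla\Phi(\bar G)-\Psi(G)|\le\varepsilon$ at every point $\bar G\in\mathcal B(G)$ where $\Phi$ is differentiable. Consequently,*

$$|\Phi(\bar G)-\Phi(G)-\Psi(G)\bullet(\bar G-G)|\le\varepsilon|\bar G-G|\qquad(\bar G\in\mathcal B(G)).\tag{24}$$

**Proof.** Part (1) is contained in (17). Below, "small" and "close" refer to bounds that can be made arbitrarily small by taking $k$ large and $\eta$ small. Put $\bar A=\bar G/\sqrt d$.

(2) Every feasible matrix has positive margin, since $\mathcal D$ is a compact subset of $\mathcal K\setminus\{0\}$. If $\bar G$ is infeasible, (6) gives a unit $Z\in\mathcal K$ with $\bar A^TZ=0$, and hence $|A^TZ|\le\eta$. By Lemma 4, $Z$ is close to $Z_k$, so $\langle e,Z\rangle\ge\tau/2$. A multiple of $Z$ then belongs to $\mathcal D$, and $\Phi(\bar G)\le0$.

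(3) Let $x$ attain the maximum in (23) for $\bar G$. For every $\Delta$ and $s>0$,

$$\Phi(\bar G+s\Delta)\ge\Phi(\bar G)+s\min_{Z\in\mathcal D}Zx^T\bullet\Delta.$$

By separation, $\nabla\Phi(\bar G)=Zx^T$ for some $Z\in\mathcal D$. Homogeneity gives $\langle Z,\bar Gx\rangle=\Phi(\bar G)$, so $Z$ attains the inner minimum. The margin is invariant under right multiplication by orthogonal matrices. Hence $\langle Z,\bar GSx\rangle=0$ for all skew-symmetric $S$, and therefore

$$\bar A^TZ=\Phi(\bar A)\,x.$$

Testing (23) with $x_k/|x_k|$, and with the multiple of $Z_k$ in $\mathcal D$, gives $|\Phi(A)|\le3\varepsilon_k$. So $\Phi(\bar A)$ and $A^TZ$ are small. Since $|Z|\ge\tau\ge1/2$, Lemma 4 shows that $Z/|Z|$ is close to $Z_k$. Comparing inner products with $e$, we find that $|Z|$ is close to one. Thus $Z$ is close to $Z_k$.

In particular, the constraint $|Z|\le2$ is inactive. Thus $Z$ minimizes $\langle\cdot,\bar Ax\rangle$ over all of $\{Y\in\mathcal K:\langle e,Y\rangle=\tau\}$, which is a base of $\mathcal K$ by (12). Self-duality gives

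$$\bar Ax-\tau^{-1}\Phi(\bar A)e\in\mathcal K.$$

So $\operatorname{dist}(Ax,\mathcal K)$ is small, and $x$ is close to $x_k$ by Lemma 4. This proves the gradient bound. Inequality (24) follows because $\Phi$ is Lipschitz and $\mathcal B(G)$ is open and convex. $\square$

Since $\varepsilon$ is arbitrary, a $t$-correlated pair satisfies

$$\nabla\Phi(G)\bullet\nabla\Phi(\tilde G)\approx\xi'(t).\tag{25}$$

We next locate the mean of the margin to within $o(\sqrt m)$.

**Proposition 6.** *Under (8), $\mathbb E\Phi(G)=-(\sigma+o(1))\sqrt m$ for standard $G$.*

**Proof.** Fix a real $a$. Put $\theta=a\tau^{-2}\sqrt{m/d}$, which tends to zero, and $T=I+\theta ee^T$. By (6), $TG$ is infeasible exactly when $\ker G^T$ meets $T\mathcal K\setminus\{0\}$.

We compute $\delta(T\mathcal K)$. The norm of the projection of $h$ onto $T\mathcal K$ is the positive part of $\max\langle h,TZ\rangle/|TZ|$, taken over unit $Z\in\mathcal K$. Write $h_+=|h_+|Y$ with a unit $Y\in\mathcal K$, and let $s=|Z-Y|$. Then

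$$\langle h,Z\rangle\le|h_+|(1-s^2/2),\qquad|TZ|^{-1}=1-\theta\langle e,Y\rangle^2+O(|\theta|s+\theta^2),$$

with equality in the first relation at $Z=Y$. Also $|\langle h,TZ-Z\rangle|\le|\theta\langle e,h\rangle|$. Maximizing over $s$, we see that the norm of the projection is

$$|h_+|\big(1-\theta\langle e,Y\rangle^2+O(\theta^2)\big)+O(|\theta\langle e,h\rangle|).$$

Square this and take expectations, using $\mathbb E\langle e,h_+\rangle^2=\tau^2d+O(1)$. The result is

$$\delta(T\mathcal K)=d-2a\sqrt{dm}+O(m).$$

Both $m$ and $\sqrt N$ are $o(\sqrt{dm})$. By (R3), $TG$ is therefore feasible w.h.p. if $a>\sigma$, and infeasible w.h.p. if $a<\sigma$.

On the other hand, $|TG-G|\le(4|a|+1)\sqrt m$ w.h.p. By (16),

$$m^{-1/2}\,\Psi(G)\bullet(TG-G)=a\tau^{-2}\langle e,Z_k\rangle\langle e,Ax_k\rangle\approx a.$$

So (24) shows that $(\Phi(TG)-\Phi(G))/\sqrt m\to a$ in probability. Apply Proposition 5(2), with $a$ on either side of $\sigma$. It follows that $\Phi(G)/\sqrt m\to-\sigma$ in probability. The variance of $\Phi(G)$ is at most $4$, so the means converge as well. $\square$

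### 3.4. The feasibility threshold

**Proposition 7.** *Under (8), in probability,*

$$m^{-1/2}\max_{|y|=1}\Phi(H^y)\to E_{\rm sat}-\sigma,\qquad m^{-1/2}\min_{|y|=1}\Phi(H^y)\to-E_{\rm sat}-\sigma.$$

**Proof.** Put $F(y)=\Phi(H^y)-\mathbb E\Phi(G)$. Let $X$ be an independent centered Gaussian field on the sphere, with covariance $\xi(\langle y,\tilde y\rangle)$. Both extrema are 2-Lipschitz functions of $H=(H_1,\dots,H_m)$. By Proposition 6, it suffices to prove that $m^{-1/2}\,\mathbb E\max(\pm F)\to E_{\rm sat}$. The proof is the same for both signs.

*Reduction to a net.* For unit $y,\tilde y$, the vectors $a=(y+\tilde y)/2$ and $b=(y-\tilde y)/2$ are orthogonal. Hence $H^a$ and $H^b$ are independent. Given $H^a$, the difference $F(y)-F(\tilde y)$ is an odd, $2|y-\tilde y|$-Lipschitz function of the standard matrix $H^b/|b|$. It is therefore sub-Gaussian with that parameter. Also $\mathbb E(X(y)-X(\tilde y))^2\le|y-\tilde y|^2$. For $0<\rho<1$, Dudley's bound [24, Corollary 2.2.8] gives

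$$\mathbb E\sup_{|y-\tilde y|\le\rho}|F(y)-F(\tilde y)|\le C\rho\sqrt{m\log(3/\rho)},\tag{26}$$

and likewise for $X$. Fix a $\rho$-net $S$ of the sphere with at most $(3/\rho)^m$ points.

*Comparison on the net.* Let $\tilde H_s$ be $s$-correlated with $H$. For Lipschitz functions $U,V$, Gaussian integration by parts gives

$$\operatorname{Cov}(U(H),V(H))=\int_0^1\mathbb E\langle\nabla U(\tilde H_s),\nabla V(H)\rangle\,ds.$$

Consequently, for smooth $\psi:\mathbb R^S\to\mathbb R$ with bounded gradient,

$$\mathbb E[F(y)\psi(F)]=\sum_{\tilde y\in S}\mathbb E[C_{y\tilde y}\,\partial_{\tilde y}\psi(F)],$$

where, with $t=\langle y,\tilde y\rangle$,

$$C_{y\tilde y}=t\int_0^1\mathbb E\big[\nabla\Phi(\tilde H_s^y)\bullet\nabla\Phi(H^{\tilde y})\,\big|\,H\big]\,ds.$$

The two matrices in the integrand are $st$-correlated, and $t\int_0^1\xi'(st)\,ds=\xi(t)$. Since $|\nabla\Phi|\le2$, relation (25) and a union bound give, for every fixed $\varepsilon>0$ and large $N$,

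$$\Delta:=\mathbb E\max_{y,\tilde y\in S}\big|C_{y\tilde y}-\xi(\langle y,\tilde y\rangle)\big|\le\varepsilon+5(3/\rho)^{2m}e^{-cN}.$$

Thus $\Delta\to0$, because $m=o(N)$.

Let $f(z)=\beta^{-1}\log\sum_{y\in S}e^{\beta z_y}$. The absolute values of its second derivatives sum to at most $2\beta$. By the identity above, and integration by parts for $X$,

$$\Big|\frac d{du}\mathbb Ef(\sqrt u\,F+\sqrt{1-u}\,X)\Big|=\frac12\Big|\sum_{y,\tilde y}\mathbb E\big[\big(C_{y\tilde y}-\xi(\langle y,\tilde y\rangle)\big)\,\partial_y\partial_{\tilde y}f\big]\Big|\le\beta\Delta.$$

Since $0\le f(z)-\max_yz_y\le\beta^{-1}m\log(3/\rho)$, optimizing over $\beta$ gives

$$|\mathbb E\max_SF-\mathbb E\max_SX|\le2\sqrt{\Delta\,m\log(3/\rho)}=o(\sqrt m).$$

Using (26), and then letting $\rho\to0$, we obtain $\mathbb E\max F=\mathbb E\max X+o(\sqrt m)$.

*The Gaussian field.* Let $\xi_L$ be the Taylor polynomial of $\xi$ of degree $2L$, and put $r_L=1-\xi_L'(1)$, so that $r_L\to0$. Split $X$ into a field $X_L$ with covariance $\xi_L$ and an independent remainder. The inequalities of Jensen and Sudakov–Fernique give

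$$0\le\mathbb E\max X-\mathbb E\max X_L\le\sqrt{r_Lm}.$$

By (R4), $m^{-1/2}\,\mathbb E\max X_L\to\mathcal P(\xi_L)$. Let $\phi_L$ be the minimizer for $\xi_L$. Concavity gives $\int\phi_L\ge\phi_L(0)/2$. Since $\xi_L''\ge1/16$ and $\mathcal P(\xi_L)\le1$, we get $\phi_L(0)\le64$. Therefore

$$\mathcal P(\xi_L)\le\mathcal P(\xi)\le\mathcal P(\xi_L)+32r_L.$$

Letting $L\to\infty$ completes the proof. $\square$

**Theorem 8.** *Consider the Cone-BMI (5) over self-dual cones, with independent standard $H_j$, under (8).*

1. *If $\sigma<E_{\rm sat}$, then w.h.p. it has a solution. If $\sigma>E_{\rm sat}$, then w.h.p. it has none.*
2. *If $\sigma<-E_{\rm sat}$, then w.h.p. every $y\ne0$ is part of a solution. If $\sigma>-E_{\rm sat}$, then w.h.p. some $y\ne0$ is not.*

**Proof.** A union bound over a $1/2$-net shows that $\max_{|y|=1}\|H^y\|\le6\sqrt d$ w.h.p. Take $\eta$ from Proposition 5, and an $(\eta/7)$-net of the sphere with $e^{O(m)}$ points. W.h.p., Proposition 5(2) holds for $G=H^{y_0}$ at every point $y_0$ of this net. The corresponding balls contain $H^y$ for every unit $y$. So, simultaneously for all unit $y$, the matrix $H^y$ is feasible exactly when $\Phi(H^y)>0$. Now apply Proposition 7. $\square$

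The property in part (2) is the analogue, without sign restrictions on $y$, of the positivity condition in [14, Proposition 13].

**Remark 9.** Let $0<\sigma<E_{\rm sat}$. By Proposition 6 and concentration, a fixed $y$ is part of a solution with probability at most $\exp(-(\sigma^2/8+o(1))m)$. By Markov's inequality, the usable $y$ w.h.p. form an exponentially small part of the sphere.

### 3.5. The algorithm

For an $N\times n$ matrix $W$, put $H^*W=(H_j\bullet W)_{j\le m}$. To *orthonormalize* a vector against an orthonormal family is to subtract its projection onto their span and normalize the remainder. If the remainder vanishes, we take any unit vector orthogonal to the family. The algorithm has integer parameters $L$, $R$ and $k$, the last of which defines $\Psi$.

**An algorithm for the Cone-BMI**

1. Let $v_1$ be the first coordinate vector of $\mathbb R^m$.
2. For $i=1,\dots,L-1$:
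   - Obtain $b_i$ from $H^{v_i}$ by replacing its components along $W_1,\dots,W_{i-1}$ with fresh standard normal numbers. Put $B_i=(b_1+\dots+b_i)/\sqrt L$.
   - With fresh standard matrices $G_{ir}$, compute $M_i=R^{-1}\sum_{r=1}^R\Psi\big(B_i+\sqrt{1-i/L}\,G_{ir}\big)$.
   - Orthonormalize $M_i$ against $W_1,\dots,W_{i-1}$ to get $W_i$.
   - Orthonormalize $H^*W_i$ against $v_1,\dots,v_i$ to get $v_{i+1}$.
3. Put $y=(v_1+\dots+v_L)/\sqrt L$ and $A=H^y/\sqrt d$.
4. Starting from $x=0$, repeat $x\leftarrow x+\frac19A^T(Ax-e)_-$ until $|(Ax-e)_-|<(\pi N)^{-1/2}$. Return $(x,y)$.

Any returned pair solves (5). Indeed, $Ax$ is the sum of $(Ax-e)_+\in\mathcal K$ and $e-(Ax-e)_-$, and the latter lies in $\operatorname{int}\mathcal K$ by (12).

We work in exact real arithmetic and regard $e$ as given. Square roots and normal samples count as arithmetic operations. Projections onto $\mathcal K$ are counted separately.

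**Theorem 10.** *In the setting of Theorem 8, let $\sigma<E_{\rm alg}$. There are $L,R,k$, depending only on $\kappa$ and $\sigma$, for which the algorithm w.h.p. returns a solution. Steps 1–3 use $O(Nnm)$ operations and $O(1)$ projections. W.h.p., Step 4 stops after $O((N/m)\log N)$ iterations, each of which uses $O(Nn)$ operations and one projection.*

**Proof.** Choose $\gamma>0$ and $L\ge2$ such that $\int_0^{1-1/L}\sqrt{\xi''}>\sigma+4\gamma$. The numbers $\varepsilon\le\gamma$ and $R$ will be chosen below, and $k$ is then given by Proposition 5. For the analysis, define $b_L$ and $B_L$ as in Step 2, and put $M_L=\Psi(B_L)$.

Apply (R1) to the standard linear map $y\mapsto H^y$, with the queries $v_1,W_1,v_2,W_2,\dots$. Each $b_i$ is standard and independent of everything generated before it. Hence all the $b_i$ and $G_{ir}$ are independent and standard, and $B_L$ is standard. Also, $\chi_i=\langle H^*W_i,v_{i+1}\rangle$ has the chi distribution with $m-i$ degrees of freedom.

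Since $H^*W_j\in\operatorname{span}(v_1,\dots,v_{j+1})$, we have $W_j\bullet H^{v_{i+1}}=0$ for $j<i$, while $W_i\bullet H^{v_{i+1}}=\chi_i$. Summing over $i$, we obtain

$$H^y=B_L+\sqrt{m/L}\,\sum_{i<L}W_i+\mathcal E,\tag{27}$$

where $|\mathcal E|$ is bounded in probability. In particular, $|H^y-B_L|\le\sqrt m$ w.h.p.

Two distinct arguments of $\Psi$, from stages $i\le j\le L$, are $(i/L)$-correlated. By Proposition 5(1), w.h.p.

$$\big|M_i\bullet M_j-\xi'(\min\{i,j\}/L)\big|\le\varepsilon+1/R\qquad(i,j\le L).$$

The matrix with entries $\xi'(\min\{i,j\}/L)$ is positive definite. The last row of its lower triangular Cholesky factor has the entries

$$\ell_i=\sqrt{\xi'(i/L)-\xi'((i-1)/L)}.$$

By the Cauchy–Schwarz inequality, $L^{-1/2}\sum_{i<L}\ell_i\ge\int_0^{1-1/L}\sqrt{\xi''}$. For $i<L$, the corresponding entries for the Gram matrix of $M_1,\dots,M_L$ are $M_L\bullet W_i$. The Cholesky factor is continuous, so for small $\varepsilon$ and large $R$ we have w.h.p.

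$$L^{-1/2}\sum_{i<L}M_L\bullet W_i\ge\sigma+3\gamma.$$

Combine this with (27), with (24) at $G=B_L$, and with $\Phi(B_L)/\sqrt m\to-\sigma$. It follows that $\Phi(H^y)\ge\gamma\sqrt m$ w.h.p.

It remains to analyze Step 4. We claim that w.h.p. $|(H^y)^TZ|\ge\gamma\sqrt m/2$ for all unit $Z\in\mathcal K$. Otherwise $H^y-ZZ^TH^y$ would lie in $\mathcal B(B_L)$ and have positive margin, although it is infeasible by (6). This contradicts Proposition 5(2).

Let $f(x)=\frac12|(Ax-e)_-|^2$, so that $\nabla f(x)=-A^T(Ax-e)_-$. The claim gives $|\nabla f|^2\ge2\mu^2f$, where $\mu^2=\gamma^2m/(4d)$. W.h.p. $\|A\|\le3$, so $\nabla f$ is 9-Lipschitz. Each iteration therefore multiplies $f$ by at most $1-\mu^2/9$. Since $f(0)=1/2$, the stated number of iterations suffices.

Finally, Steps 1–3 apply $H$ or $H^*$ at most $2L$ times, and perform at most $LRk$ steps of (15). $\square$

### 3.6. The positive semi-definite cone

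It remains to decide when $E_{\rm alg}=E_{\rm sat}$. The following sufficient condition involves only two coefficients of the kernel.

**Proposition 11.** *Let $\kappa$ satisfy (10). Then $E_{\rm alg}$ equals the integral in (3). If moreover $c_0c_2\ge9/200$, then $(\xi'')^{-1/2}$ is concave on $[0,1)$, and $E_{\rm alg}=E_{\rm sat}$.*

**Proof.** Use the parameter $s=t^2q(t)\in(0,1)$, so that $q=\kappa(s)$ and $t^2=s/\kappa(s)$. Put $\partial=s\,d/ds$ and $w=s\kappa'/\kappa$. Then $0<w<1$, because $s\kappa'\le s<\kappa$. From $\partial\log t=(1-w)/2$ and $\xi'=t\kappa^2$ we get

$$\xi''(t)=\kappa^2\,\frac{1+3w}{1-w}.\tag{28}$$

Substitution in (14) gives the integral in (3).

Let $\phi=(\xi'')^{-1/2}$, and put

$$v=\partial w,\qquad Q=(1-w)(1+3w),\qquad z=v/Q,\qquad D=w+2z.$$

Here $v=w(1-w)+\alpha>0$, where $\alpha=s^2\kappa''/\kappa$. By (28), $\partial\log\phi=-D$. Hence $-d\phi/dt=2D\phi/((1-w)t)$, and we must show that this quantity increases with $s$. Its logarithmic derivative with respect to $\partial$, multiplied by $D$, is

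$$C=\partial D-D\Big(D+\frac{1-w}2-\frac v{1-w}\Big).$$

Since $\kappa'''\ge0$, we have $\partial\alpha\ge(2-w)\alpha$. Therefore $\partial v\ge(1-w)(3v-w(2-w))$, and

$$\partial D\ge zQ+6(1-w)z-\frac{2w(2-w)}{1+3w}-4(1-3w)z^2.$$

The term subtracted in $C$ equals $\frac12w(1+w)+zQ+2(1-3w)z^2$. Thus

$$C\ge6(1-w)z-6(1-3w)z^2-\frac{3w(3+w^2)}{2(1+3w)}.$$

Now put $r=w/(1-w)$ and $\lambda=\kappa\kappa''/(\kappa')^2$. Then $z=r(1+\lambda r)/(1+4r)$, and the last inequality becomes

$$C\ge\frac{3r\,P(r,\lambda)}{2(1+r)^2(1+4r)^2},\tag{29}$$

where

$$P(r,\lambda)=1+(4\lambda-2)r+(12\lambda-8)r^2+(24\lambda-4\lambda^2-8)r^3+(16\lambda+4\lambda^2)r^4+8\lambda^2r^5.$$

We prove that $P(r,\lambda)>0$ in three steps.

First, $\lambda\ge9/25$. Write $\kappa'=\frac12+a+b$, with $a=2c_2s$ and $b=\sum_{k\ge4}kc_ks^{k-1}$. By (10), we have $a+b\le1/2$, $\kappa''\ge2c_2$, $s\kappa''\ge a+3b$, and $\kappa\ge c_0+(1+a)s/2$. Hence

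$$\kappa\kappa''\ge\tfrac9{100}+\tfrac12(a+a^2)+\tfrac32b\ \ge\ \tfrac9{25}\big(\tfrac14+a+a^2+2b\big)\ \ge\ \tfrac9{25}(\kappa')^2.$$

Second, $P(r,\lambda)\ge P(r,9/25)$. The derivative of $P$ in its second argument is

$$4r+12r^2+24r^3+16r^4+8\lambda r^3(2r-1)(r+1).$$

It is positive for $r\ge1/2$ and $\lambda\ge0$. For $r<1/2$ it is at least $(64-8\lambda)r^3$. In that case $s/2\le w<1/3$, so $s<2/3$ and

$$\kappa''(s)\le3\big(\kappa'(1)-\kappa'(2/3)\big)\le3/2.$$

This gives $\lambda\le6$, so the derivative is positive on the whole interval $[9/25,\lambda]$.

Third, using $r\le\frac14+r^2$,

$$\begin{aligned}P(r,9/25)&=1-0.56r-3.68r^2+0.1216r^3+6.2784r^4+1.0368r^5\\&\ge0.86-4.24r^2+6.25r^4.\end{aligned}$$

The last expression is positive, since $4.24^2<4\cdot0.86\cdot6.25$.

Thus $\phi$ is concave. It is also nonnegative and decreasing, so its continuous extension to $[0,1]$ is admissible in (9). This choice gives $E_{\rm sat}\le E_{\rm alg}$. $\square$

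**Lemma 12.** *As $p\to\infty$, the kernel of the cone of positive semi-definite $p\times p$ matrices converges to the function (4).*

**Proof.** The projection onto this cone replaces each eigenvalue by its positive part. After division by $\sqrt{p/2}$, an $s$-correlated pair of standard symmetric matrices converges in expected joint moments to a semicircular pair $(a,\tilde a)$, with variances $1$ and covariance $s$ [3, Theorem 5.4.2].

Let $U_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$ be the orthonormal polynomials of the semicircle law. In the Fock space model, $a$ and $\tilde a$ correspond to unit vectors $f$ and $\tilde f$ with inner product $s$, and $U_k(a)$ sends the vacuum to $f^{\otimes k}$. So the normalized trace of $U_j(a)U_k(\tilde a)$ is $s^k$ if $j=k$, and zero otherwise.

Approximate $\max\{x,0\}$ by polynomials in $L^2$ of the semicircle law. It follows that the limiting kernel is $2\sum a_k^2s^k$, where

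$$a_k=\frac2\pi\int_0^{\pi/2}\sin2\theta\,\sin((k+1)\theta)\,d\theta.$$

Here $a_1=1/2$, the other odd coefficients vanish, and $|a_k|=4/(\pi|k-1|(k+3))$ for even $k$. This is (4). $\square$

We can now prove the main result.

**Theorem 13.** *Let the $H_{ij}$ in (1) be independent standard Gaussian symmetric $p\times p$ matrices. Put $d=p(p+1)/4$, and let $E_*$ be given by (3) and (4). For every $\varepsilon>0$ there are $\delta>0$ and parameters $L,R,k$ such that, whenever $1/\delta\le m\le\delta p^2$, each of the following statements holds with probability at least $1-\varepsilon$.*

1. *If $n\le d-(E_*+\varepsilon)p\sqrt m$, then the BMI has no solution.*
2. *If $n\ge d-(E_*-\varepsilon)p\sqrt m$, then the algorithm of Section 3.5, with surplus variables $x_i$ set to zero, returns a solution. It uses $O_\varepsilon(p^4m+p^6m^{-1}\log p)$ real arithmetic operations and $O_\varepsilon(p^2m^{-1}\log p)$ spectral decompositions of order $p$.*
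3. *If $n\ge d+(E_*+\varepsilon)p\sqrt m$, then every $y\ne0$ is part of a solution. If $n\le d+(E_*-\varepsilon)p\sqrt m$, then some $y\ne0$ is not.*

**Proof.** For the kernel (4),

$$c_0c_2=\frac{1024}{225\pi^4}>0.046>\frac9{200}.$$

So Proposition 11 gives $E_{\rm sat}=E_{\rm alg}=E_*$. Choose $L,R,k$, and the constants in the operation counts, from Theorem 10 with $\sigma=E_*-\varepsilon$.

Adding variables $x_i$ preserves feasibility. In each statement we may therefore take $n$ to be the extreme integer allowed. If no suitable $\delta$ existed, one of the statements would fail with probability greater than $\varepsilon$ along a sequence with $m\to\infty$ and $m/p^2\to0$. Since $2\sqrt d/p\to1$, Lemma 12 shows that this sequence satisfies (8), with $\sigma$ equal to one of the numbers $\pm E_*\pm\varepsilon$. This contradicts Theorem 8 or Theorem 10. $\square$

The same bounds apply to a Gaussian BMI with additional constant and linear terms. A solution of its bilinear part gives a solution after scaling. Conversely, any solution solves a homogeneous BMI with $n+1$ and $m+1$ variables.

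**Corollary 14.** *Assume (8), and let $\mathcal K$ be a product of half-lines and of positive semi-definite cones whose smallest order tends to infinity. Either kind of factor may be absent. Then $E_{\rm alg}=E_{\rm sat}$. In particular, the algorithm reaches the threshold for Gaussian systems of scalar bilinear inequalities in the range (8).*

**Proof.** For a half-line, direct integration gives $c_0=1/\pi$ and $c_2=1/(2\pi)$, so $c_0c_2>9/200$. The kernel of a product is the average of the kernels of its factors, weighted by dimension. Hence $\kappa$ is a convex combination of the half-line kernel and (4). Since $\sqrt{c_0c_2}$ is concave in $(c_0,c_2)$, Proposition 11 applies. $\square$

**Remark 15.** The equality fails for the second-order cone $\{(h_0,\bar h):|\bar h|\le h_0\}$. When $|h_0|\le|\bar h|$, the first coordinate of $h_+$ is $(h_0+|\bar h|)/2$. Hence $c_0\to1/2$, and (10) forces $\kappa(s)=(1+s)/2$. Then $\lambda=0$ and $r=s$, and (29) is an equality. Since $P(r,0)<0$ for $r\ge1/2$, the function $(\xi'')^{-1/2}$ is not concave.

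Here $q(t)=1/(2-t^2)$, so (R4) applies and the infimum in (9) is attained. Equality of the two constants would force the minimizer to be $(\xi'')^{-1/2}$. Therefore $E_{\rm alg}<E_{\rm sat}$. We do not claim that the intermediate range is computationally hard.

## 4. Concluding remarks

For Gaussian data with $m\to\infty$ and $m=o(p^2)$, we have located the feasibility threshold of the BMI to within $o(p\sqrt m)$. We have also shown that solutions are found efficiently, with high probability, at any fixed positive multiple of $p\sqrt m$ above it. For these instances the BMI is almost a linear program over a cone, in the sense that one such program suffices after a preparation of linear cost. The absence of a gap rests on Proposition 11, which holds for the positive semi-definite cone although its conclusion fails for the second-order cone.

Several questions remain open. We have not determined the exact threshold when $m$ is a fixed positive multiple of $p^2$; Theorem 13 gives only its first-order behavior as that multiple tends to zero. The width of the transition is unknown. Below the threshold, infeasibility holds with high probability, but we provide no certificate for an individual instance. Finally, the BMIs of control synthesis have structured coefficients, to which our theorems do not apply. Identifying the analogue of $\xi$ for random plants would be a first step toward an average-case theory of those problems.
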